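\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Entropy minimization with several constraints: a characterization of the affine sections of the value function}
\author{Claude}
\date{Autonomous unpublished manuscript}
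\maketitle

\begin{abstract}
C. Vall\'ee and C. Z\u{a}linescu computed minimum entropies of countable systems as conjugates of series of exponentials. We determine which functions can occur in this way. For probability distributions under finitely many moment constraints, with a partition function that is finite somewhere, we characterize the real-valued restrictions of the minimum entropy to open convex subsets of affine subspaces. Locally they are exactly the negative convex functions with Lipschitz gradient; globally they are described by two inequalities with exponential weights. Each such function of $m$ variables is obtained with $m+1$ integer-valued observables (and exponentially degenerate levels), and $m$ observables do not suffice in general. If the function is also $C^2$ with positive definite Hessian, the minimum can be made to be attained at every point.
\end{abstract}

\textbf{Key words:} Series of convex functions, conjugate, entropy minimization, partition function, Lipschitz gradient.

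\section{Introduction}

In the Maxwell--Boltzmann description of an ideal gas with countably many states, equilibrium is found by minimizing $\sum_n p_n\ln p_n$ over the probability distributions for which finitely many observables have prescribed means. If $\sigma_n\in\R^d$ lists the values of the observables in the $n$th state, the optimal value is
\begin{equation}\label{H}
H(b):=\inf\bigg\{\sum_n p_n\ln p_n\ \Big|\ p_n\ge0,\ \sum_n p_n=1,\ \sum_n p_n\sigma_n=b\bigg\}\qquad(b\in\R^d).
\end{equation}
Building on work of Zheng \cite{Zhe}, Vall\'ee and Z\u{a}linescu \cite{VZ} studied such problems through the series of convex functions $f(x)=\sum_n e^{\ip{\sigma_n}{x}}$. Their Proposition 15\,(v) gives the value and the minimizer when the Lagrange multiplier lies in $\inte(\dom f)$. They ask what happens at the other points, and they answer this in several cases \cite[Props.\ 17, 18, Sect.\ 4]{VZ}. For $d=1$ and $0<\sigma_n\to\infty$ there is a complete solution in \cite[Th.\ 4.1]{Zal}: in the interior of its domain, $H$ is real-analytic up to a critical energy, possibly infinite, and affine beyond it. For arbitrary $d$, duality and criteria for attainment are developed in \cite{CM12}, and the subdifferential of a series at boundary points is computed in \cite{CHP}. These results do not say which functions $H$ can be.

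Our aim is to find out how much of the one-dimensional description survives for $d\ge2$. Assuming only that $\dom f\ne\emptyset$, we characterize the real-valued restrictions of $H$ to open convex subsets of affine subspaces. Locally, nothing survives except that they are negative, convex and have a Lipschitz gradient. For instance, with two integer-valued observables the restriction of $H$ to a segment can be strongly convex and of class $C^2$ on no subinterval.

The paper is arranged as follows. In Section 2 we state the characterization (Theorem \ref{main}) and prove that its conditions are necessary. In Section 3 we construct a system with $m+1$ observables which realizes exactly any function of $m$ variables satisfying these conditions. In Section 4 we show that, if the function is also $C^2$ with positive definite Hessian, the infimum in (\ref{H}) can be made to be attained everywhere on the section. In Section 5 we derive the local and the second order forms of the characterization, and we show that $m+1$ cannot be lowered in general.

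\section{Sections of the minimum entropy}

We use standard notation and facts from convex analysis \cite{Roc}. Throughout, $\N:=\{0,1,\dots\}$, $m\ge1$, the set $U\subset\R^m$ is nonempty, open and convex, and $|\cdot|$ is the Euclidean norm. The norm of an affine function is that of its vector of coefficients.

A \emph{spectrum} in $\R^d$ is a finite or infinite sequence $(\sigma_n)\subset\R^d$, repetitions being allowed, such that $f(x):=\sum_n e^{\ip{\sigma_n}{x}}$ is finite for some $x$. Then $\psi:=\ln f$ is proper, convex and lower semicontinuous. We define $H$ by (\ref{H}), with $0\ln0:=0$ and $\inf\emptyset:=\infty$. As in \cite{VZ}, $\sum_np_n\sigma_n$ is the limit of the partial sums; all proofs remain valid if absolute convergence is required. For $x\in\dom f$ we set
\[
A_x(b):=\ip{b}{x}-\psi(x)\qquad(b\in\R^d),
\]
so that $(e^{A_x(\sigma_n)})_n$ is a probability distribution.

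The next lemma collects essentially known facts on exponential families; see \cite{BN,CM12}, and \cite{CM08} for inequalities of type (iii). We include the short proofs.

\begin{lemma}\label{dual}
Let $(\sigma_n)$ be a spectrum and let $S$ be its convex hull.

\emph{(i)} If $(p_n)$ is feasible for $b$ in (\ref{H}) and $x\in\dom f$, then $\sum_np_n\ln p_n\ge A_x(b)$, with equality if and only if $p_n=e^{A_x(\sigma_n)}$ for all $n$.

\emph{(ii)} The range of $\partial\psi$ is $\ri S$, and $H=\psi^*\le0$ on $\ri S$.

\emph{(iii)} If $b\in\partial\psi(x)$, $x'\in\dom f$ and $r_n:=A_{x'}(\sigma_n)-A_x(\sigma_n)$, then
\[
A_x(b)-A_{x'}(b)\ge\sum_n e^{A_x(\sigma_n)}(e^{r_n}-1-r_n).
\]
\end{lemma}

Proof. Set $\pi_n:=e^{A_x(\sigma_n)}$.

(i) The difference of the two sides is the sum of the nonnegative terms $p_n\ln(p_n/\pi_n)-p_n+\pi_n$, each of which vanishes only for $p_n=\pi_n$.

(ii) The function $H$ is convex, $S\subset\dom H\subset\cl S$, and $H\le0$ on $S$. By (i), $H$ is proper and $H^*\le\psi$. Using the distributions proportional to $e^{\ip{\sigma_n}{x}}$ on $\{1,\dots,k\}$ we get $H^*(x)\ge\ln\sum_{n\le k}e^{\ip{\sigma_n}{x}}$ for all $x$ and $k$. Hence $H^*=\psi$. It follows that $H=\psi^*$ on $\ri S=\ri(\dom\psi^*)$, and that the range of $\partial\psi$ lies between $\ri S$ and $\cl S$.

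Let $b\in\cl S\setminus\ri S$. There is $z$ such that $\ip{\sigma_n-b}{z}\le0$ for all $n$, with strict inequality for some $n$. Then $\psi(x+z)<\psi(x)+\ip bz$ for every $x\in\dom f$, and so $b\notin\partial\psi(x)$.

(iii) For $\lambda\in(0,1)$ put $G(\lambda):=\sum_n\pi_ne^{\lambda r_n}\in(0,1]$. Then $A_{(1-\lambda)x+\lambda x'}=(1-\lambda)A_x+\lambda A_{x'}-\ln G(\lambda)$, and the value of this function at $b$ is at most $\psi^*(b)=A_x(b)$. Therefore
\[
\lambda\big(A_x(b)-A_{x'}(b)\big)\ge-\ln G(\lambda)\ge1-G(\lambda)=\sum_n\pi_n\big(1-\lambda+\lambda e^{r_n}-e^{\lambda r_n}\big).
\]
The last terms are nonnegative. Divide by $\lambda$, let $\lambda\to0$ and use Fatou's lemma. \hfill$\square$

\begin{definition}
A function $\varphi:U\to\R$ is an \emph{entropy section} if there are a spectrum in some $\R^d$ and an injective affine map $L:\R^m\to\R^d$ such that $\varphi=H\circ L$ on $U$. It is a \emph{full} entropy section if these can be chosen with $U=\inte(\dom(H\circ L))$.
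\end{definition}

For $u\in\R^m$ put $\hat u:=(u,1)\in\R^{m+1}$. When $\varphi:U\to\R$ is convex and differentiable, we denote by
\[
\Lambda(u):=\big(\nabla\varphi(u),\ \varphi(u)-\ip{\nabla\varphi(u)}{u}\big)\in\R^{m+1}
\]
the vector of coefficients of its tangent at $u$; the map $\Lambda$ is continuous. We also set
\[
B(u,v):=\ip{\Lambda(u)-\Lambda(v)}{\hat u}=\varphi(u)-\varphi(v)-\ip{\nabla\varphi(v)}{u-v},\qquad \Delta(u,v):=|\Lambda(u)-\Lambda(v)|,
\]
and $q(r):=\min\{r,r^2\}$ for $r\ge0$. Our main result is the following.

\begin{theorem}\label{main}
For $\varphi:U\to\R$ the following assertions are equivalent.

\emph{(a)} $\varphi$ is an entropy section.

\emph{(b)} $\varphi$ is convex and differentiable, and there exists $C_0>0$ such that, with $\omega(u):=e^{-C_0(1+|\Lambda(u)|)}$,
\begin{equation}\label{cond}
-\varphi(u)\ge\omega(u)\quad\text{and}\quad B(u,v)\ge\omega(u)\,q(\Delta(u,v))\qquad\forall u,v\in U.
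\end{equation}

\emph{(c)} There is a spectrum $(\sigma_n)_{n\ge1}\subset\Z^m\times\N$ such that, for every $u\in U$, $H(u,1)=\varphi(u)$ and the infimum defining $H(u,1)$ is not attained.
\end{theorem}

The implication (c) $\Rightarrow$ (a) is obvious, and (b) $\Rightarrow$ (c) is proved in the next section.

\medskip

Proof of (a) $\Rightarrow$ (b). We begin with a reduction. Let $I$ be the set of those $n$ such that $p_n>0$ for some distribution which is feasible for a point of $L(U)$. Deleting the other states does not change $H$ on $L(U)$, so we assume that there are no others. Then $L(U)\subset\ri S$. Otherwise there is an affine function $\ell$, nonnegative on $\cl S$ and positive at some $\sigma_k$, which vanishes at a point of $L(U)$. Since $U$ is open, $\ell\circ L=0$. This forces $p_k=0$ for every distribution feasible for a point of $L(U)$, contradicting $k\in I$.

Replacing $\R^d$ by the affine hull of $S$, which contains $L(\R^m)$, we may thus assume that
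\begin{equation}\label{red}
L(U)\subset\inte S.
\end{equation}
Since $L$ is injective, we still have $d\ge1$. Fix a set $I_0$ of $d+1$ indices for which the points $\sigma_n$ are affinely independent. Then $\max_{n\in I_0}|A(\sigma_n)|$ is a norm on the affine functions $A$. Moreover, $e^r-1-r\ge q(|r|)/3$ for $r\in\R$. Hence Lemma \ref{dual}\,(iii) provides $c,C>0$ such that
\begin{equation}\label{key}
A_x(b)-A_{x'}(b)\ge c\,e^{-C|A_x|}\,q(|A_x-A_{x'}|)\qquad\text{whenever } b\in\partial\psi(x),\ x'\in\dom f.
\end{equation}
If $b\in\partial\psi(x)\cap\partial\psi(x')$, the left side is $0$, and so $x=x'$. Thus $H=\psi^*$ is differentiable on $\inte S$, and $\varphi$ is convex and differentiable.

Put $x_u:=\nabla H(Lu)$. The tangent of $\varphi$ at $u$ is $A_{x_u}\circ L$, whence
\[
B(u,v)=A_{x_u}(Lu)-A_{x_v}(Lu),\qquad\Delta(u,v)\le C_1|A_{x_u}-A_{x_v}|.
\]
Fix $u_0\in U$. On a fixed ball centered at $Lu_0$ we have $A_{x_u}\le H\le0$, and therefore
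\begin{equation}\label{size}
|A_{x_u}|\le C_2|A_{x_u}(Lu_0)|=C_2|\ip{\Lambda(u)}{\hat u_0}|\le C_3|\Lambda(u)|\qquad\forall u\in U.
\end{equation}
Together with (\ref{key}), this gives the second inequality in (\ref{cond}) for large $C_0$.

For the first one, let $\pi_n:=e^{A_{x_u}(\sigma_n)}$. As $I_0$ has at least two elements, for every $n$ we have
\[
-A_{x_u}(\sigma_n)=-\ln\pi_n\ge1-\pi_n\ge\min_{k\in I_0}\pi_k\ge e^{-C_4|\Lambda(u)|}.
\]
Since $Lu\in S$, the same lower bound holds for $-A_{x_u}(Lu)=-\varphi(u)$. \hfill$\square$

\medskip

The second inequality in (\ref{cond}) is a weighted relative of the condition $B(u,v)\ge c|\nabla\varphi(u)-\nabla\varphi(v)|^2$, which governs interpolation by convex functions with Lipschitz gradient \cite{AM,THG}.

\section{Series of exponentials with a prescribed conjugate}

In this section and the next one, $\varphi$ satisfies condition (b) of Theorem \ref{main}. We write $\Delta$ for $\Delta(u,v)$ and $\e:=(0,\dots,0,1)\in\R^{m+1}$. Observe first that
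\begin{equation}\label{B2}
B(u,v)\ge e^{-C_0}\omega(v)\min\{1,\Delta^2\}\qquad\forall u,v\in U.
\end{equation}
For $\Delta\le1$ this follows from (\ref{cond}), because $\omega(u)\ge e^{-C_0}\omega(v)$. For $\Delta>1$ take $u'\in[u,v]$ with $\Delta(u',v)=1$. The convex function $B(\cdot,v)$ is minimal at $v$, so $B(u,v)\ge B(u',v)$, and the first case applies.

We look for the multiplier at $\hat u$ in the form $x(u)=\Lambda(u)+t(u)\e$ with $t(u)=\psi(x(u))$, because then $A_{x(u)}(\hat u)=\varphi(u)$. The series will be built by adding finitely many terms at a time and correcting $t$ after each step.

\begin{definition}
Let $f$ be the partition function of a finite spectrum in $\Z^m\times\N$ containing $0$, and let $t:U\to\R$ be bounded. Set $\psi:=\ln f$ and
\[
x(u):=\Lambda(u)+t(u)\e,\qquad\nu(u):=\hat u-\nabla\psi(x(u)),\qquad g(u):=\ip{\nu(u)}{\e}.
\]
The pair $(f,t)$ is \emph{admissible} if there exists $c>0$ such that, for all $u,v\in U$,
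\begin{itemize}
\item[\emph{(A1)}] $t(u)=\psi(x(u))$;
\item[\emph{(A2)}] $g(u)\ge c$;
\item[\emph{(A3)}] $-\ip{\nu(u)}{x(u)}\ge c\,\omega(u)$;
\item[\emph{(A4)}] $\ip{\nu(u)}{x(u)-x(v)}\ge c\,B(u,v)$.
\end{itemize}
\end{definition}

By (\ref{cond}), the pair $(f_0,t_0):=(1,0)$ is admissible, with $\nu(u)=\hat u$ and $c=1$.

Fix an admissible pair $(f,t)$. Below, constants $C$ may depend on this pair and on other fixed data, but not on the variable points or on the large integer $N$. The symbol $o(\cdot)$ refers to $N\to\infty$ and is uniform in the points considered.

We have $\psi\ge0$ and $g\le1$. Since the spectrum is finite, every derivative of $\psi$ of order at least one is bounded on $\R^{m+1}$. By (A1) and convexity, $t(u)-t(v)\le\ip{\nabla\psi(x(u))}{x(u)-x(v)}$, that is,
\[
g(u)\big(t(u)-t(v)\big)\le\ip{\nabla\psi(x(u))}{\Lambda(u)-\Lambda(v)}.
\]
Using (A2) and exchanging $u$ and $v$, we get the first of the estimates
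\begin{equation}\label{lip}
|x(u)-x(v)|\le C\Delta,\qquad|x(u)|\le C(1+|\Lambda(u)|);
\end{equation}
the second one is clear. In particular, $x$ and $\nu$ are continuous.

We now examine the effect of adding to $f$ a finite sum
\begin{equation}\label{TN}
T_N(z)=\sum_{a\in\Z^m,\ |a|\le CN}\mu_{N,a}\,e^{\ip{(a,N)}{z}}\qquad(\mu_{N,a}\in\N,\ z\in\R^{m+1}).
\end{equation}
Put $r_N:=NT_N/f$, and let $J$ be the smooth function defined by
\[
hJ(z,h)=e^h-e^{\psi(z+h\e)-\psi(z)}.
\]
The function $J$ and each of its derivatives are bounded on $\R^{m+1}\times[-1,1]$. Moreover, $J(z,0)=1-\ip{\nabla\psi(z)}{\e}\le1$, so that $J(x(u),0)=g(u)$. For $h=\theta/N$, the equation
\begin{equation}\label{shift}
(f+T_N)(z+h\e)=e^hf(z)
\end{equation}
is equivalent to
\begin{equation}\label{theta}
F_N(z,\theta):=\theta e^{-\theta}J(z,\theta/N)=r_N(z).
\end{equation}
Consider the open set
\[
O_N:=\{z\mid J(z,0)>c/2,\ r_N(z)<J(z,0)/3\},
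\]
and note that $\frac12e^{-1/2}<\frac13<\frac34e^{-3/4}$. For large $N$ and all $z\in O_N$ we have $\partial_\theta F_N(z,\theta)\ge1/C$ for $\theta\in[0,\frac34]$, and $F_N(z,\frac34)>r_N(z)$. Hence (\ref{theta}) has a unique solution $\theta_N(z)\in[0,\frac34)$, which is smooth on $O_N$. The first and second derivatives of $F_N$ with respect to $z$ are $O(\theta)$, and its other second derivatives are bounded. Differentiating (\ref{theta}) twice, we obtain
\begin{equation}\label{est}
\begin{gathered}
\theta_N\le Cr_N,\qquad|\nabla\theta_N|\le C(r_N+|\nabla r_N|),\\
\|\nabla^2\theta_N\|\le C\big(r_N+|\nabla r_N|+|\nabla r_N|^2+\|\nabla^2r_N\|\big).
\end{gathered}
\end{equation}

Set $h_N:=\theta_N/N$. If $x(U)\subset O_N$, we define
\[
\tilde f:=f+T_N,\qquad\tilde t(u):=t(u)+h_N(x(u)),
\]
and we mark by a tilde the objects associated with $(\tilde f,\tilde t)$. Then $0\le\tilde t-t\le1/N$. By (\ref{shift}) we have $\tilde\psi(z+h_N(z)\e)=\psi(z)+h_N(z)$ on $O_N$, so the new pair satisfies (A1). Differentiating the same identity at $z=x(u)$ gives
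\begin{equation}\label{nu}
\tilde\nu(u)=\nu(u)-\tilde g(u)\nabla h_N(x(u)),\qquad\tilde g(u)\big(1+\ip{\nabla h_N(x(u))}{\e}\big)=g(u).
\end{equation}
For a function $h$ we write $R_h(z',z):=h(z')-h(z)-\ip{\nabla h(z)}{z'-z}$. From (\ref{nu}) we get
\begin{align}
-\ip{\tilde\nu(u)}{\tilde x(u)}&=-\ip{\nu(u)}{x(u)}+\tilde g(u)\big[\ip{\nabla h_N(x(u))}{x(u)}-h_N(x(u))\big],\label{id3}\\
\ip{\tilde\nu(u)}{\tilde x(u)-\tilde x(v)}&=\ip{\nu(u)}{x(u)-x(v)}-\tilde g(u)R_{h_N}(x(v),x(u)).\label{id4}
\end{align}

\begin{lemma}\label{small}
Let $V\subset U$ and $\delta>0$ be such that, for all large $N$,
\begin{equation}\label{cold}
T_N(x(u))\le e^{-\delta N(1+|\Lambda(u)|)}\qquad\forall u\in V.
\end{equation}

\emph{(i)} For large $N$ one has $x(V)\subset O_N$, and $h_N(x(u))=o(1)\,\omega(u)$ on $V$.

\emph{(ii)} Assume that the conclusions of \emph{(i)} hold on the whole of $U$. Then $\tilde\nu-\nu=o(1)$ on $V$. Moreover, for large $N$, the pair $(\tilde f,\tilde t)$ satisfies \emph{(A2)--(A4)} with the constant $c/2$ for all $u\in V$ and $v\in U$.
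\end{lemma}

Proof. (i) The exponents in (\ref{TN}) have norm at most $CN$. Hence there is $\rho>0$, independent of $N$ and of $u\in V$, such that
\[
J(z,0)>c/2,\qquad T_N(z)\le e^{-\delta N(1+|\Lambda(u)|)/2}\qquad\text{for }|z-x(u)|\le\rho.
\]
The derivatives of $T_N$ of order $j\le2$ are at most $(CN)^jT_N$ in norm, and those of $1/f$ are bounded. So for large $N$ this ball lies in $O_N$, and on it (\ref{est}) yields
\begin{equation}\label{hsmall}
h_N+|\nabla h_N|+\|\nabla^2h_N\|\le CN^3e^{-\delta N(1+|\Lambda(u)|)/2}=o(1)\frac{\omega(u)}{1+|\Lambda(u)|}.
\end{equation}

(ii) By (\ref{nu}) and (\ref{hsmall}), on $V$ we have $0<\tilde g\le2$ for large $N$, and $\tilde\nu-\nu=o(1)$. This gives (A2). Condition (A3) follows from (\ref{id3}), (\ref{lip}) and (\ref{hsmall}).

By (\ref{id4}), for (A4) it suffices to show that $R:=|R_{h_N}(x(v),x(u))|$ is at most $o(1)B(u,v)$. If $|x(v)-x(u)|\le\rho$, then Taylor's formula, (\ref{hsmall}), (\ref{lip}) and (\ref{cond}) give
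\[
R\le o(1)\,\omega(u)|x(v)-x(u)|^2\le o(1)\,\omega(u)q(\Delta)\le o(1)B(u,v).
\]
Otherwise $\Delta\ge\rho/C$. Estimating the three terms of $R$ separately, we get
\[
R\le o(1)\big[\omega(v)+\omega(u)(1+\Delta)\big]\le o(1)B(u,v),
\]
by (\ref{B2}) and (\ref{cond}). \hfill$\square$

\medskip

The next lemma adds a term which is negligible on $x(U)$, but is at least $1$ slightly beyond a given supporting hyperplane of this set.

\begin{lemma}\label{wall}
Let $(f,t)$ be admissible, $v\in U$ and $\eta>0$. There is an admissible pair $(\tilde f,\tilde t)$ with $\tilde f=f+\mu e^{\ip{\sigma}{\cdot}}$, where $\mu\ge1$ is an integer and $\sigma\in\Z^m\times\N$, such that $0\le\tilde t-t\le\eta$ and $|\tilde\nu-\nu|\le\eta$ on $U$, and such that for all $z\in\R^{m+1}$
\begin{equation}\label{big}
\ip{\nu(v)}{z-x(v)}\ge\eta(1+|z|)\quad\Longrightarrow\quad\mu e^{\ip{\sigma}{z}}\ge1.
\end{equation}
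\end{lemma}

Proof. Write $\nu(v)=g(v)\hat w$ with $w\in\R^m$. By (A3), $\kappa:=-\ip{\hat w}{x(v)}>0$. Fix $0<\varepsilon<\min\{\kappa,\eta/2\}$, take $a_N\in\Z^m$ with $|a_N-Nw|\le\sqrt m$, and put
\[
T_N(z):=\big\lceil e^{N(\kappa-\varepsilon)}\big\rceil\,e^{\ip{(a_N,N)}{z}}.
\]
Then
\begin{equation}\label{lnT}
\big|N^{-1}\ln T_N(z)-\ip{\hat w}{z-x(v)}+\varepsilon\big|\le(1+\sqrt m\,|z|)/N\qquad\forall z\in\R^{m+1}.
\end{equation}
As $0<g(v)\le1$, this gives (\ref{big}) for large $N$. By (A4) and (\ref{cond}), there is $\delta>0$ such that
\[
\ip{\hat w}{x(v)-x(u)}+\varepsilon\ge c\,\omega(v)q(\Delta)+\varepsilon\ge2\delta(1+|\Lambda(u)|)\qquad\forall u\in U.
\]
By (\ref{lnT}) and (\ref{lip}), condition (\ref{cold}) holds with $V=U$. It remains to apply Lemma \ref{small} and to take $N$ large. \hfill$\square$

\medskip

We shall pass to the limit twice in the following way. Let $(f_k,t_k)_{k\ge0}$ be admissible pairs, starting with $(1,0)$, such that each spectrum is obtained from the preceding one by appending terms, and $0\le t_k-t_{k-1}\le2^{-k}$. Let $(\sigma_n)$ be the resulting sequence and let $f=\sup_kf_k$ be its partition function. Put $\psi:=\ln f$, $t:=\lim_kt_k\in[0,1]$ and $x:=\Lambda+t\e$. Then
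\begin{equation}\label{limit}
\psi(x(u))=t(u),\quad\text{and so}\quad A_{x(u)}(\hat u)=\varphi(u)\qquad\forall u\in U.
\end{equation}
Indeed, $\psi_j(x_k(u))\le t_k(u)$ for $j\le k$; letting $k\to\infty$ and then $j\to\infty$ we get $\psi(x(u))\le t(u)$. On the other hand, $\psi_k$ is nondecreasing in the direction $\e$, so $\psi(x(u))\ge\psi_k(x_k(u))=t_k(u)$ for every $k$. In particular, $(\sigma_n)$ is a spectrum.

\medskip

Proof of Theorem \ref{main}, (b) $\Rightarrow$ (c). Let $(v_k)_{k\ge1}\subset U$ contain each point of a countable dense subset of $U$ infinitely many times. Obtain $(f_k,t_k)$ from $(f_{k-1},t_{k-1})$ by Lemma \ref{wall} with $v=v_k$ and $\eta=2^{-k-1}$. Then (\ref{limit}) holds. The maps $x_k$ and $\nu_k$ converge uniformly to continuous maps $x$ and $\nu$, and $\ip{\nu(u)}{\e}\ge\frac12$ on $U$.

Let $z\in\dom f$. Since $f_k(z)-f_{k-1}(z)\to0$, (\ref{big}) shows that
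\[
\ip{\nu_{k-1}(v_k)}{z-x_{k-1}(v_k)}<2^{-k-1}(1+|z|)\qquad\text{for large }k.
\]
Hence $\ip{\nu(u)}{z-x(u)}\le0$ for $u$ in a dense subset of $U$, and so for all $u\in U$. Letting $k\to\infty$ in the convexity inequality $\psi_k(z)\ge t_k(u)+\ip{\hat u-\nu_k(u)}{z-x_k(u)}$, we obtain
\[
\psi(z)\ge\psi(x(u))+\ip{\hat u}{z-x(u)}.
\]
Thus $\hat u\in\partial\psi(x(u))$. By Lemma \ref{dual}\,(ii), $H(\hat u)=\psi^*(\hat u)=A_{x(u)}(\hat u)=\varphi(u)$.

By Lemma \ref{dual}\,(i), the only possible minimizer is $p_n=e^{\ip{\sigma_n}{x(u)}-t(u)}$. Fatou's lemma gives
\[
\sum_np_n\ip{\sigma_n}{\e}\le\lim_{k\to\infty}\ip{\nabla\psi_k(x_k(u))}{\e}=1-\ip{\nu(u)}{\e}\le\tfrac12,
\]
so this distribution is not feasible for $\hat u$. \hfill$\square$

\medskip

The closest result of this kind known to us is in thermodynamic formalism. Kucherenko and Quas \cite[Th.\ 1]{KQ} proved that a convex Lipschitz function on $(\alpha,\infty)^m$, $\alpha>0$, whose supporting hyperplanes have bounded nonnegative intercepts, is the pressure function of $m$ continuous potentials on a full shift. They represent a supporting hyperplane by a subsystem whose entropy is the intercept, and the multiplicities in Lemma \ref{wall} play the same role. In their setting the pressure is the supremum of these contributions. Here the contributions add up, so each new term changes the value at every point, and (\ref{cond}) is what allows the correction. The loss of entropy to very high levels, on which our construction rests, is well known for one constraint; see \cite{HT} and \cite[Prop.\ 17]{VZ}.

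\section{Attainment of the minimum}

For the series $h(x_0,x)=\sum_ne^{x_0+\ip{\sigma_n}{x}}$, of the type considered in \cite[Sect.\ 4]{VZ}, one has $h^*(1,b)=\psi^*(b)-1$. At points of $\ri S$, attainment in (\ref{H}) means that the countable inf-convolution formula of \cite[Prop.\ 15]{VZ} for $h^*(1,b)$ is exact. One might hope that exactness restores the analyticity found when $d=1$. It does not.

\begin{theorem}\label{attained}
Let $\varphi:U\to\R$ be an entropy section of class $C^2$ whose Hessian is positive definite at every point. Then there is a spectrum $(\sigma_n)_{n\ge1}\subset\Z^m\times\N$ such that, for every $u\in U$, $H(u,1)=\varphi(u)$ and the infimum defining $H(u,1)$ is attained. The minimizer has the form $p_n=e^{A_{x(u)}(\sigma_n)}$ for some $x(u)\in\dom f$, and $\sum_np_n|\sigma_n|<\infty$.
\end{theorem}

For the proof we add terms whose total probability is of order $1/N$ and which carry half of the missing moment $\nu(u)$.

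\begin{lemma}\label{load}
Let $\varphi$ be as in Theorem \ref{attained}, $(f,t)$ an admissible pair, $K\subset U$ a nonempty compact set and $\eta>0$. There is an admissible pair $(\tilde f,\tilde t)$, with $\tilde f-f$ a nonzero sum of the form (\ref{TN}), such that $0\le\tilde t-t\le\eta$ on $U$ and $|\tilde\nu-\frac12\nu|\le\eta$ on $K$.
\end{lemma}

Proof. (I) \emph{Coordinates.} The map $u\mapsto y=\nabla\varphi(u)$ is a $C^1$ diffeomorphism of $U$ onto an open set $W$. We regard $\Lambda,\omega,t,\nu,g$ also as functions of $y$, and similarly for $\Delta$ and $B$. The last coordinate of $\Lambda$ has gradient $-u$ with respect to $y$, so $\Lambda$ is $C^2$ in $y$. The function $t$ is continuous; by (A1), (A2) and the implicit function theorem, it is $C^2$ in $y$ too. Thus
\[
x(u)=\xi(y):=(y,-P(y))\qquad\text{with }P\in C^2(W).
\]
Write $\nu(y)=g(y)(w,1)$. Since $g\le1$, (A4) and (\ref{cond}) give
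\begin{equation}\label{P}
P(y')-P(y)-\ip{w}{y'-y}\ge c\,\omega(y)q(\Delta(y,y'))\ge c\,\omega(y)q(|y'-y|)\qquad\forall y'\in W.
\end{equation}
Hence $w=\nabla P(y)$, the matrix $G(y):=\nabla^2P(y)$ is positive definite, and $\nabla P$ is strictly monotone. So $\nabla P$ is a $C^1$ diffeomorphism of $W$ onto an open set. For $w=\nabla P(y_0)$ and $y\in W$ put
\[
\kappa(w):=P(y_0)-\ip{w}{y_0},\qquad D(y,w):=P(y)-\ip wy-\kappa(w)=R_P(y,y_0).
\]
The function $\kappa$ is continuous, and it is positive by (A3).

(II) \emph{The new terms.} Take a continuous $\tau:W\to[0,\frac12]$ with compact support, equal to $\frac12$ on $\nabla\varphi(K)$. Define a continuous function $\alpha$ on $\R^m$ with compact support by
\[
\alpha(\nabla P(y)):=\frac{\tau(y)e^{-\tau(y)}g(y)f(\xi(y))}{(2\pi)^{m/2}\sqrt{\det G(y)}}\qquad(y\in W)
\]
and $\alpha:=0$ elsewhere. In (\ref{TN}) take
\[
\mu_{N,a}:=\big\lfloor N^{-1-m/2}\alpha(a/N)\,e^{N\kappa(a/N)}\big\rfloor\quad\text{if }a/N\in\supp\alpha,
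\]
and $\mu_{N,a}:=0$ otherwise. Then $T_N\ne0$ for large $N$, and
\begin{equation}\label{MN}
M_N(y):=NT_N(\xi(y))=N^{-m/2}\sum_w\alpha_N(w)e^{-ND(y,w)},
\end{equation}
where $w$ runs over $N^{-1}\Z^m\cap\supp\alpha$, $\alpha_N\ge0$, and $0\le\alpha(w)-\alpha_N(w)\le N^{1+m/2}e^{-N\kappa(w)}=o(1)$.

Choose compact sets $Y,Y'\subset W$ with $\supp\tau\subset\inte Y$ and $Y\subset\inte Y'$. For $y\in W\setminus Y$ and $y_0\in\supp\tau$, the number $\Delta(y_0,y)$ is bounded away from $0$ and is at least $|\Lambda(y)|-C$. By (\ref{P}), there is $\delta>0$ such that $D(y,w)\ge2\delta(1+|\Lambda(y)|)$ for such $y$ and all $w\in\supp\alpha$. The sum in (\ref{MN}) has $O(N^m)$ terms, so (\ref{cold}) holds on $V:=(\nabla\varphi)^{-1}(W\setminus Y)$.

(III) \emph{Asymptotics on $Y'$.} We use Laplace's method. For $y\in Y'$ put $\zeta:=\sqrt N(w-\nabla P(y))$; as $w$ runs over $N^{-1}\Z^m$, $\zeta$ runs over a translate of $N^{-1/2}\Z^m$. Since $\nabla P$ is Lipschitz on $Y'$, (\ref{P}) gives $ND(y,w)\ge|\zeta|^2/C$ for $w\in\supp\alpha$. For $\zeta$ in a bounded set, Taylor's formula gives $ND(y,w)=\frac12\ip{G(y)^{-1}\zeta}{\zeta}+o(1)$. Hence, by the convergence of Riemann sums with a Gaussian majorant, for every polynomial $\Pi$ we have
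\[
N^{-m/2}\sum_w\alpha_N(w)\Pi(\zeta)e^{-ND(y,w)}=\alpha(\nabla P(y))\int_{\R^m}\Pi(\zeta)e^{-\frac12\ip{G(y)^{-1}\zeta}{\zeta}}d\zeta+o(1)
\]
uniformly on $Y'$. The gradient and the Hessian of $e^{-ND}$ with respect to $y$ are $\sqrt N\zeta e^{-ND}$ and $N(\zeta\otimes\zeta-G(y))e^{-ND}$. The Gaussian integrals of $\zeta$ and of $\zeta\otimes\zeta-G(y)$ vanish, so $\nabla M_N=o(\sqrt N)$ and $\nabla^2M_N=o(N)$. Dividing $M_N$ by $f\circ\xi$, we obtain on $Y'$
\begin{equation}\label{rN}
r_N\circ\xi=\tau e^{-\tau}g+o(1),\qquad\nabla(r_N\circ\xi)=o(\sqrt N),\qquad\nabla^2(r_N\circ\xi)=o(N).
\end{equation}
Thus $\xi(Y')\subset O_N$ for large $N$, and (\ref{theta}) gives $\theta_N\circ\xi=\tau+o(1)$ on $Y'$.

Since $h_N\le1/N$ and $\omega$ is bounded away from $0$ on $Y$, the conclusions of Lemma \ref{small}\,(i) hold on all of $U$. So $(\tilde f,\tilde t)$ is defined, and Lemma \ref{small}\,(ii) gives (A2)--(A4) for $u\in V$.

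(IV) \emph{Admissibility on $Y$.} Put $s_N:=h_N\circ\xi$ on $W$. The first two derivatives of $\xi$ are bounded on $Y'$. Therefore, differentiating $F_N(\xi(y),\theta_N(\xi(y)))=r_N(\xi(y))$ shows that (\ref{est}) holds on $Y'$ for $\theta_N\circ\xi$ and $r_N\circ\xi$. With (\ref{rN}) this yields
\begin{equation}\label{sN}
|\nabla s_N|+\|\nabla^2s_N\|=o(1)\ \text{ on }Y',\qquad0\le s_N\le1/N\ \text{ on }W.
\end{equation}
At a point $y\in Y$, write $x=\xi(y)$ and $\tilde x=x+s_N\e$. By (\ref{shift}) and (\ref{rN}),
\[
1-\tilde g=\frac{\ip{\nabla f(\tilde x)}{\e}+NT_N(x)e^{\theta_N(x)}}{e^{s_N}f(x)}=1-g+\tau g+o(1).
\]
The chain rule gives $\nabla h_N(x)=(\nabla s_N,0)+\ip{\nabla h_N(x)}{\e}(\nabla P,1)$. Hence (\ref{nu}) becomes
\begin{equation}\label{nu2}
\tilde\nu=\tilde g\,(\nabla P-\nabla s_N,1)=(1-\tau)\nu+o(1)\qquad\text{on }Y.
\end{equation}
For large $N$ this proves the assertion about $K$, as well as (A2) and (A3) on $Y$ with the constant $c/4$.

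Finally, let $u,v$ correspond to $y\in Y$ and $y'\in W$. By the first equality in (\ref{nu2}),
\[
\ip{\tilde\nu(u)}{\tilde x(u)-\tilde x(v)}=\frac{\tilde g(u)}{g(u)}\ip{\nu(u)}{x(u)-x(v)}-\tilde g(u)R_{s_N}(y',y).
\]
Fix $\rho\in(0,1)$ such that the closed $\rho$-neighborhood of $Y$ lies in $Y'$. By (\ref{sN}), $|R_{s_N}(y',y)|$ is at most $o(1)|y'-y|^2$ if $|y'-y|\le\rho$, and at most $o(1)(1+|y'-y|)$ otherwise. In both cases it is at most $o(1)q(\Delta)$, and $q(\Delta)\le CB(u,v)$ because $y\in Y$. Since $\tilde g/g\ge1/3$ on $Y$ for large $N$, (A4) holds there with the constant $c/4$. \hfill$\square$

\medskip

Proof of Theorem \ref{attained}. Let $(K_k)_{k\ge1}$ be an increasing sequence of nonempty compact sets with union $U$. Starting with $(1,0)$, obtain $(f_k,t_k)$ from $(f_{k-1},t_{k-1})$ by Lemma \ref{load} with $K=K_k$ and $\eta=2^{-k}$. Then (\ref{limit}) holds, and $\nu_k(u)\to0$ for every $u\in U$.

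Fix $u$, and let $p_n:=e^{\ip{\sigma_n}{x(u)}-t(u)}$, which is a probability distribution. Put $\pi_{k,n}:=e^{\ip{\sigma_n}{x_k(u)}}$ if the $n$th term occurs in $f_k$, and $\pi_{k,n}:=0$ otherwise. As $k\to\infty$,
\[
\pi_{k,n}\uparrow e^{t(u)}p_n,\qquad\sum_n\pi_{k,n}\sigma_n=e^{t_k(u)}\big(\hat u-\nu_k(u)\big)\to e^{t(u)}\hat u.
\]
We have $\psi\le1$ on the set $\{\Lambda(v)-s\e\mid v\in U,\ s>0\}$, which is open because $\nabla\varphi$ is a homeomorphism onto an open set. Taking in it a closed ball with center $z_0$ and radius $\delta>0$, we get $\delta|\sigma_n|\le1-\ip{\sigma_n}{z_0}$ for all $n$. Hence $\sum_n\pi_{k,n}|\sigma_n|$ is bounded in $k$. By monotone convergence $\sum_np_n|\sigma_n|<\infty$, and by dominated convergence $\sum_np_n\sigma_n=\hat u$. Lemma \ref{dual}\,(i) and (\ref{limit}) show that $(p_n)$ is the minimizer and that $H(\hat u)=\varphi(u)$. \hfill$\square$

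\section{Applications to the regularity of the minimum entropy}

On relatively compact sets the weight $\omega$ plays no role, and Theorem \ref{main} takes a simple form.

\begin{corollary}\label{local}
Let $\varphi:U\to\R$. The restriction of $\varphi$ to every nonempty bounded open convex set $U'$ with $\cl U'\subset U$ is an entropy section if and only if $\varphi$ is negative, convex and has a locally Lipschitz gradient.
\end{corollary}

Proof. For a differentiable convex function one has
\begin{equation}\label{Bup}
0\le B(u,v)\le|\nabla\varphi(u)-\nabla\varphi(v)|\,|u-v|\le\Delta\,|u-v|.
\end{equation}
If (\ref{cond}) holds and $u,v$ are close to a given point, then $\Delta\le1$, and so $\Delta\le|u-v|/\omega(u)$. This proves the necessity.

Conversely, let $u,v\in U'$ and $z:=\nabla\varphi(u)-\nabla\varphi(v)$, which is the gradient of $B(\cdot,v)$ at $u$. The map $\nabla\varphi$ is bounded and Lipschitz on a neighborhood of $\cl U'$. So there is $\lambda>0$, independent of $u$ and $v$, such that $u-\lambda z\in U$ and
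\[
0\le B(u-\lambda z,v)\le B(u,v)-\lambda|z|^2/2.
\]
Since $\Lambda(u)-\Lambda(v)=(z,B(u,v)-\ip zu)$, (\ref{Bup}) gives $\Delta\le C|z|$. Also $\sup_{U'}\varphi<0$. Hence (\ref{cond}) holds on $U'$ for large $C_0$. \hfill$\square$

\medskip

For full sections, (\ref{cond}) can be replaced by a pointwise bound on the Hessian. Call $\varphi$ \emph{steep} if $|\nabla\varphi(u_k)|\to\infty$ whenever $(u_k)\subset U$ converges to a boundary point of $U$.

\begin{corollary}\label{full}
A function $\varphi:U\to\R$ is a full entropy section if and only if it is negative, convex, has a locally Lipschitz gradient, is steep, and satisfies, for some $C>0$,
\begin{equation}\label{hess}
\|\nabla^2\varphi(u)\|+\ip{\nabla^2\varphi(u)u}{u}\le e^{C(1+|\Lambda(u)|)}\qquad\text{for almost every }u\in U.
\end{equation}
When $U$ is bounded, (\ref{hess}) can be replaced by $\|\nabla^2\varphi(u)\|\le e^{C(1+|\nabla\varphi(u)|)}$ almost everywhere.
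\end{corollary}

Proof. A negative convex function is bounded on bounded subsets of $U$. On such sets $1+|\Lambda|$ and $1+|\nabla\varphi|$ are therefore comparable, which gives the last assertion.

Let $\varphi$ be a full section. In view of Corollary \ref{local}, we have to prove (\ref{hess}) and the steepness. Let $\nabla\varphi$ be differentiable at $u$, with derivative $G$. Taking $v=u+\lambda z$ in (\ref{cond}) and letting $\lambda\to0$, we get
\[
\omega(u)\big(|Gz|^2+\ip{Gz}{u}^2\big)\le\tfrac12\ip{Gz}{z}\qquad\forall z\in\R^m.
\]
Choosing for $z$ the eigenvectors of $G$, and then $z=u$, we see that $\|G\|$ and $\ip{Gu}{u}$ are at most $1/(2\omega(u))$. This is (\ref{hess}).

Deleting states can only increase $H$, so the reduction to (\ref{red}) preserves the equality $U=\inte(\dom(H\circ L))$. Let $u_k\to\bar u$ with $(\nabla\varphi(u_k))$ bounded. By (\ref{size}), a subsequence of $(x_{u_k})$ converges to some $x$, and then $L\bar u\in\partial\psi(x)$. By Lemma \ref{dual}\,(ii), $L\bar u\in\inte S$, whence $\bar u\in U$. So $\varphi$ is steep.

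Conversely, assume the listed properties. On the open convex cone $\hat U:=\{s\hat u\mid s>0,\ u\in U\}$ define the negative convex function $\Phi(s\hat u):=s\varphi(u)$. Then $\nabla\Phi(s\hat u)=\Lambda(u)$. Almost everywhere, the Hessian of $\Phi$ is the quadratic form $(z,r)\mapsto s^{-1}\ip{\nabla^2\varphi(u)(z-ru)}{z-ru}$, whose norm is at most $s^{-1}e^{C(1+|\Lambda(u)|)}$.

Fix $u\in U$ and put $M:=e^{C(2+|\Lambda(u)|)}$. Let $\rho\le1/(4M)$ be the largest number such that the open ball with center $\hat u$ and radius $\rho$ lies in $\hat U$ and $|\nabla\Phi-\Lambda(u)|\le1$ on it. On this ball $\nabla\Phi$ is $2M$-Lipschitz, so in fact $|\nabla\Phi-\Lambda(u)|\le\frac12$. By steepness the closed ball lies in $\hat U$, and by continuity and maximality $\rho=1/(4M)$. Therefore
\[
\ip{\Lambda(v)}{\hat u+\zeta}\le\Phi(\hat u+\zeta)\le\ip{\Lambda(u)}{\hat u+\zeta}+M|\zeta|^2\qquad\forall v\in U,\ |\zeta|\le1/(4M).
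\]
Taking $\zeta$ of length $\min\{1,\Delta\}/(4M)$ in the direction of $\Lambda(v)-\Lambda(u)$, we get $B(u,v)\ge q(\Delta)/(8M)$. The left inequality with $v=u$, together with $\Phi<0$, gives $-\varphi(u)\ge|\Lambda(u)|/(4M)$. Moreover, $|\Lambda(u)||\hat u_0|\ge-\varphi(u_0)>0$ for a fixed $u_0\in U$. Hence (\ref{cond}) holds, and $\varphi=H\circ L$ on $U$ by Theorem \ref{main}. Since $H\circ L$ is locally Lipschitz on the interior of its domain and $\varphi$ is steep, this interior contains no boundary point of $U$, and so equals $U$. \hfill$\square$

\medskip

The number $m+1$ of observables in Theorems \ref{main} and \ref{attained} cannot be lowered in general.

\begin{proposition}\label{dim}
If a strictly convex $\varphi:U\to\R$ is an entropy section for a spectrum in $\R^m$, then $\varphi$ is real-analytic.
\end{proposition}

Proof. Here $L$ is bijective, so $L(U)$ is an open subset of $\inte S$. Let $b\in L(U)$ and take $x$ with $b\in\partial\psi(x)$. If $x\notin\inte(\dom f)$, there is a normal $z\ne0$ to $\dom f$ at $x$. Then $b+\R_+z\subset\partial\psi(x)$, so $H$ is affine on this half-line, which is impossible. Thus $x\in\inte(\dom f)$, where $\psi$ is real-analytic with positive definite Hessian. By the inverse function theorem, $H=\psi^*$ is real-analytic near $b$. \hfill$\square$

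\begin{example}
Let $\gamma:(-2,2)\to[1,3]$ be measurable and $\varphi(u):=-7+\int_0^u(u-r)\gamma(r)\,dr$. By Corollary \ref{local} and Theorem \ref{main}, there is a spectrum in $\Z\times\N$ with $H(u,1)=\varphi(u)$ for $|u|<1$. If $\gamma$ takes each of the values $1$ and $3$ on a set of positive measure in every interval, this strongly convex function is of class $C^2$ on no interval. If $\gamma$ is continuous and nowhere differentiable, Theorem \ref{attained} gives a spectrum for which the minimum is attained for all $|u|<1$, while $H(\cdot,1)$ has a third derivative at none of these points. For $\gamma=2$, the same function $u^2-7$ is obtained on $(-1,1)$ with the minimum attained everywhere for one spectrum, and nowhere for another.
\end{example}

\begin{example}
The exponential bound is a real restriction. Let $\gamma\ge0$ be $C^\infty$ on $(0,1)$, with $\int_0^1\gamma<1$ and $\gamma(1/k)\ge e^k$ for $k\ge2$, and put
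\[
\varphi(u):=u\ln u+(1-u)\ln(1-u)-1+\int_0^u(u-r)\gamma(r)\,dr.
\]
This function is negative, strongly convex, steep and $C^\infty$, and it is an entropy section on each interval $(\varepsilon,1-\varepsilon)$. But $|\Lambda(1/k)|=O(\ln k)$ and $\varphi''(1/k)\ge e^k$. Since (\ref{cond}) implies (\ref{hess}), $\varphi$ is not an entropy section on $(0,1)$, whatever the number of observables.
\end{example}

\begin{remark}
Our spectra have exponentially large multiplicities, unlike that of the cubical box in \cite[Sect.\ 4]{VZ}. Spectra with $\inte(\dom f)\ne\emptyset$ and
\begin{equation}\label{subexp}
\sum_ne^{-\delta|\sigma_n|}<\infty\qquad\forall\delta>0
\end{equation}
do not give all entropy sections. Indeed, both properties are preserved by the reduction to (\ref{red}). For $z\in\inte(\dom f)$ one has $\ip{\sigma_n}{z}\le C-\delta|\sigma_n|$ for some $C,\delta>0$, so $\lambda z\in\dom f$ for all $\lambda>0$. Thus $\cl(\dom f)$ is a cone, and the normals to $\dom f$ at $x$ are orthogonal to $x$. By \cite[Th.\ 2]{CHP}, every element of $\partial f(x)$ is the sum of $\sum_ne^{\ip{\sigma_n}{x}}\sigma_n$ and such a normal. If the section $\varphi$ is affine, then $B=0$, and by (\ref{key}) the point $x_u=x$ does not depend on $u$. As $f(x)Lu\in\partial f(x)$, we get $\varphi(u)-\varphi(v)=\ip{Lu-Lv}{x}=0$. So the nonconstant affine functions allowed by Corollary \ref{local} do not occur.
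\end{remark}

\begin{question}
Which functions are entropy sections for spectra satisfying (\ref{subexp})?
\end{question}

\end{document}
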